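# The Lie Groups on which the Newton Method Can Converge Globally to a Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the three Cartan–Schouten connections on a connected Lie group defines a Newton iteration, and all three converge quadratically near a non-degenerate minimum. This paper determines the groups that carry a smooth cost for which the undamped iteration is defined everywhere and converges to a minimum from every starting point. For the torsion free connection they are the simply connected groups whose adjoint eigenvalues all satisfy $|\mathrm{Im}\,\lambda|\le|\mathrm{Re}\,\lambda|$. These are also exactly the groups that carry a continuous strictly convex function. For the two connections with torsion they are the contractible groups. On every simply connected solvable group of dimension $n$, an explicit cost is given for which the iteration with torsion terminates in at most $n$ steps.

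## 1. Introduction

The Newton method on a manifold depends on a choice of affine connection. On a Riemannian manifold one takes the Levi-Civita connection (Gabay, 1982; Smith, 1994). For a general Lie group, Mahony and Manton (2002) proposed the three Cartan–Schouten connections, denoted $(-)$, $(0)$ and $(+)$. These have the same geodesics and differ only in their torsion. The torsion free $(0)$ connection gives the Newton method in canonical coordinates of the first kind, while the $(-)$ connection gives the methods of Mahony (1996) and Owren and Welfert (2000). Mahony and Manton proved local quadratic convergence for all three. They suggested that torsion might sometimes be helpful, although in their minimization example it lowers the order of convergence. Later work has supplied convergence criteria of Smale and Kantorovich type (Li et al., 2009; Wang and Li, 2011; He et al., 2013) and a general local theory (Manton, 2015). These results require a good starting point. On a vector space there are also costs for which every starting point is good, and it is natural to ask which Lie groups share this property, and whether the answer depends on the torsion. This question does not appear to have been considered.

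In this paper the question is answered for all connected Lie groups and all three connections. Global convergence means that the undamped iteration is defined at every point and that every orbit converges to the same local minimum. For the $(0)$ connection, a smooth cost with this property exists if and only if the group is simply connected and every eigenvalue $\lambda$ of every $\mathrm{ad}_X$ satisfies $|\mathrm{Im}\,\lambda|\le|\mathrm{Re}\,\lambda|$ (Theorem 3.6). We call such groups *sectorial*. On any other connected group, every smooth cost with a local minimum has a singular $(0)$ Hessian somewhere. For the $(-)$ and $(+)$ connections, a cost with a globally convergent iteration exists if and only if the group is contractible (Theorem 4.5). Contractibility is necessary for any complete connection, so torsion removes every obstruction except the topological one. On a simply connected solvable group, a suitable cost is even minimized in finitely many steps (Theorem 4.2).

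The result for the $(0)$ connection rests on a Liouville theorem: every continuous function that is convex along the translates of one-parameter subgroups factors through a sectorial quotient (Theorem 3.5). The closest earlier result is the theorem of Dixmier (1957) and Saito (1957), extended to symmetric spaces by Voglaire (2014). It says that any two points are joined by a unique geodesic exactly when the group is simply connected and no adjoint eigenvalue is non-zero and purely imaginary. Strict convexity turns out to require the exclusion of a whole sector about the imaginary axis. That uniqueness of geodesics need not supply the expected convex functions was shown, for a different problem, by Kendall (1992). Riemannian convexity theory does not cover the present setting, since among solvable groups the $(0)$ connection preserves a Riemannian metric only in the abelian and two-step nilpotent cases (Diatta et al., 2024, Theorem 3.4).

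Section 2 fixes notation, establishes the topological obstruction and reduces the construction of costs to a condition on level sets. Section 3 treats convex functions and the $(0)$ connection. Section 4 treats the connections with torsion. Section 5 compares the methods on some examples, and Section 6 concludes.

## 2. The Newton iteration and the level sets of the cost

This section reviews the three iterations and gives one necessary and one sufficient condition for global convergence.

Let $G$ be a connected real Lie group with identity $e$. Its Lie algebra $\mathfrak g$ is given a Euclidean norm and is identified with the left invariant vector fields, and hence with every tangent space. The $(-)$, $(0)$ and $(+)$ connections are defined by $\nabla_XY=0$, $\frac12[X,Y]$ and $[X,Y]$ respectively, for $X,Y\in\mathfrak g$. Their geodesics are the curves $\sigma\exp(tX)$. The Hessians $\mathrm{Hess}f(X,Y)=(\nabla_Xdf)Y$ of a smooth cost $f$ are

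$$\mathrm{Hess}^{(-)}f(X,Y)=XYf,\qquad \mathrm{Hess}^{(0)}f(X,Y)=\tfrac12(XY+YX)f,\qquad \mathrm{Hess}^{(+)}f(X,Y)=YXf. \tag{1}$$

In each case $\mathrm{Hess}f(X,X)$ is the second derivative of $f$ along a geodesic. Where the Hessian is non-degenerate, define the Newton vector $Z_f$, the Newton map $N_f$ and the decrement $\delta_f$ by

$$\mathrm{Hess}f(Z_f,\cdot)=-df,\qquad N_f(\sigma)=\sigma\exp Z_f(\sigma),\qquad \delta_f=-df(Z_f). \tag{2}$$

For the $(0)$ connection this is Algorithm 3.1 of Mahony and Manton (2002).

**DEFINITION 2.1.** The Newton iteration for $f$ is *globally convergent* if $\mathrm{Hess}f$ is non-degenerate at every point of $G$, and there is a local minimum $\mu$ of $f$ such that $N_f^k(\sigma)\to\mu$ for all $\sigma\in G$.

After a left translation one may take $\mu=e$. Suppose that $e$ is a non-degenerate minimum. Its Hessian $H_0$ is the same for all three connections, and Taylor expansion at $\sigma=\exp x$ gives

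$$Z_f=-x+O(|x|^2),\qquad \delta_f=H_0(x,x)+O(|x|^3),\qquad N_f(\sigma)=\exp O(|x|^2). \tag{3}$$

**PROPOSITION 2.2.** *If some cost on $G$ has a globally convergent Newton iteration, then $G$ is contractible.*

*Proof.* The map $N_f$ is homotopic to the identity through $\sigma\exp(tZ_f(\sigma))$. By (3) there is an open coordinate ball $U$ about $\mu$ with $N_f(U)\subset U$. The open sets $N_f^{-k}(U)$ increase and cover $G$, so each compact set is carried into $U$ by some iterate. Every map from a sphere to $G$ is therefore null-homotopic, and Whitehead's theorem applies. □

The same proof works for any complete affine connection, including the Levi-Civita connection of a left invariant metric.

**DEFINITION 2.3.** A smooth proper function $f:G\to[0,\infty)$ with $f(e)=0$ is a *regular cost* for a given connection if $e$ is its only critical point, this point is non-degenerate, and the restriction of $\mathrm{Hess}f$ to $\ker df$ is non-degenerate at every other point.

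Two observations will be used to check the last condition.

(a) It depends only on the level hypersurface. Indeed, multiplying a defining function by a non-vanishing function $a$ multiplies the restricted Hessian on the hypersurface by $a$.

(b) It holds wherever $\mathrm{Hess}f$ is non-degenerate and $\delta_f\ne0$. Indeed, a vector $V$ with $\mathrm{Hess}f(V,\ker df)=0$ is then a multiple of $Z_f$, and $Z_f\notin\ker df$.

The next lemma uses the familiar fact that composing a cost with a scalar function rescales the Newton step. Here and below, a locally bounded function on $[0,\infty)$ is replaced when necessary by a smooth non-decreasing majorant.

**LEMMA 2.4.** *Let $f$ be a regular cost. There is a smooth $\varphi$, with $\varphi(r)=r$ near $0$ and $\varphi'\ge1$, such that $F=\varphi\circ f$ has a globally convergent Newton iteration and $\delta_F>0$ on $G\setminus\{e\}$.*

*Proof.* At $\sigma\neq e$, regularity gives a unique vector $W$ with $df(W)=1$ and $\mathrm{Hess}f(W,\ker df)=0$. Thus $\mathrm{Hess}f(W,\cdot)=\beta\,df$, where $W$ and $\beta$ are smooth on $G\setminus\{e\}$. With $c=\varphi''/\varphi'$ one has

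$$\mathrm{Hess}F=\varphi'(f)\,\big(\mathrm{Hess}f+c(f)\,df\otimes df\big).$$

A vector $V$ with $\mathrm{Hess}F(V,\cdot)=0$ must be a multiple of $W$. Hence, whenever $\beta+c(f)>0$, this Hessian is non-degenerate and

$$Z_F=-\frac{W}{\beta+c(f)},\qquad \delta_F=\frac{\varphi'(f)}{\beta+c(f)}>0. \tag{4}$$

By (3) there is $\varepsilon>0$ such that on $\{0<f\le2\varepsilon\}$ one has $\beta=1/\delta_f>0$ and $f(N_f(\sigma))<f(\sigma)$. Since $f$ is convex along geodesics near $e$, decreasing $\varepsilon$ ensures that on this set

$$f(\sigma\exp(-tW))<f(\sigma)\qquad\text{for }0<t\le1/\beta .$$

On each compact set $\{2\varepsilon\le f\le R\}$, the function $\beta$ is bounded and the same inequality holds for all sufficiently small $t>0$, uniformly in $\sigma$. Choose a smooth $c\ge0$ that vanishes on $[0,\varepsilon]$ and grows fast enough that, on $\{f\ge2\varepsilon\}$, the number $t=1/(\beta+c(f))$ is positive and this small. Put $\varphi(0)=0$ and $\varphi'(r)=\exp\int_0^rc$.

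Then $N_F$ is defined and continuous on $G$, fixes $e$, and strictly decreases $F$ at every other point. Each orbit stays in a compact sublevel set, and $F$ converges along it. Any limit point $\sigma$ satisfies $F(N_F(\sigma))=F(\sigma)$ and so equals $e$. □

For later use, suppose that a regular cost $f$ already has a non-degenerate Hessian everywhere, with $\delta_f>0$ away from $e$. If $\varphi'>0$ and $c=\varphi''/\varphi'\ge0$, then $\varphi\circ f$ has the same two properties, and (4) becomes

$$Z_{\varphi\circ f}=\frac{Z_f}{1+c(f)\,\delta_f}. \tag{5}$$

## 3. The (0) connection and convex functions on a Lie group

This section determines the groups that carry strictly convex functions and deduces the classification for the $(0)$ connection.

A real function on $G$ is *convex* if $t\mapsto f(\sigma\exp(tX))$ is convex for all $\sigma$ and $X$. It is *strictly convex* if these functions are strictly convex whenever $X\neq0$.

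**DEFINITION 3.1.** The group $G$ is *sectorial* if it is simply connected and every eigenvalue $\lambda$ of every $\mathrm{ad}_X$, $X\in\mathfrak g$, satisfies $|\mathrm{Im}\,\lambda|\le|\mathrm{Re}\,\lambda|$, that is, $\mathrm{Re}(\lambda^2)\ge0$.

The following classical facts are needed.

(F1) If $G$ is simply connected and no $\mathrm{ad}_X$ has a non-zero purely imaginary eigenvalue, then $G$ is solvable and $\exp:\mathfrak g\to G$ is a diffeomorphism (Dixmier, 1957; Saito, 1957; see Voglaire, 2014, Theorem 1.1). Solvability holds because every non-zero semisimple algebra contains $\mathfrak{so}(3)$ or $\mathfrak{sl}(2,\mathbb R)$. Such a group is called *exponential*. In particular, sectorial groups are exponential.

(F2) Connected Lie subgroups of a simply connected solvable group are closed and simply connected. The quotient by a connected normal subgroup is simply connected, and the quotient map has a smooth section (cf. Varadarajan, 1984, §3.18).

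(F3) By Lie's theorem, each factor in a maximal chain of ideals of a solvable algebra $\mathfrak g$ is abelian and can be identified with $\mathbb R$ or $\mathbb C$ so that $\mathfrak g$ acts by scalars.

The square of the eigenvalue enters through the geodesic equation. Let $A$ be a closed normal subgroup of $G$, isomorphic to $\mathbb F=\mathbb R$ or $\mathbb C$, with Lie algebra $\mathfrak a=\mathbb F$. Suppose that $\mathrm{Ad}_\sigma$ acts on $\mathfrak a$ as multiplication by $e^{\chi(\sigma)}$, where $\chi:G\to\mathbb F$ is a smooth homomorphism vanishing on $A$. Let $s$ be a smooth section of $G\to Q=G/A$, and write

$$\sigma=\exp(v)\,s(q),\qquad y=e^{-\chi(\sigma)/2}\,v .$$

Then $\sigma\mapsto(q,y)$ is a diffeomorphism from $G$ to $Q\times\mathbb F$.

**LEMMA 3.2.** *There is a smooth $\mathbb F$-valued 2-tensor $B$ on $Q$ such that, along every geodesic of $G$, the curve $q$ is a geodesic, $\dot\chi$ is constant and*

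$$\ddot y=\tfrac14\dot\chi^2\,y+B(\dot q,\dot q). \tag{6}$$

*If $s$ is a homomorphism, one may take $B=0$.*

*Proof.* Homomorphisms preserve geodesics, which gives the claims about $q$ and $\chi$. Choose a linear projection $P:\mathfrak g\to\mathfrak a$ and put $\alpha=P(ds\,s^{-1})$, a 1-form on $Q$. If $s$ is a homomorphism, choose $P$ to vanish on the Lie algebra of $s(Q)$, so that $\alpha=0$. With $\xi=\dot s\,s^{-1}$,

$$\dot\sigma\sigma^{-1}=\dot v+\mathrm{Ad}_{\exp v}\,\xi=\dot v+\xi-\dot\chi v .$$

The left side is constant along a geodesic. Applying $P$ and differentiating gives $\ddot v-\dot\chi\dot v=-(\nabla_{\dot q}\alpha)(\dot q)$. Since

$$\ddot y=e^{-\chi/2}\big(\ddot v-\dot\chi\dot v+\tfrac14\dot\chi^2v\big),$$

Eq. (6) holds with $B=-e^{-\chi/2}\nabla\alpha$. □

**PROPOSITION 3.3.** *A sectorial group carries a regular cost whose $(0)$ Hessian is positive definite everywhere.*

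*Proof.* We use induction on the dimension, the trivial group being clear. Let $\mathfrak a$ be a minimal non-zero ideal. By (F3), $\mathfrak g$ acts on $\mathfrak a=\mathbb F$ by scalars, and this character integrates to a homomorphism $\chi:G\to\mathbb F$. By (F2), Lemma 3.2 applies to $A=\exp\mathfrak a$. The quotient $Q$ is sectorial, so it carries a cost $u$ as in the statement.

Put $\rho=(1+|y|^2)^{1/2}$. Along the geodesic $\sigma\exp(tX)$, Eq. (6) gives

$$\ddot\rho=\frac{|\dot y|^2+\mathrm{Re}(\bar y\ddot y)}{\rho}-\frac{(\mathrm{Re}(\bar y\dot y))^2}{\rho^3}\ \ge\ \frac{|\dot y|^2}{\rho^3}+\frac{\mathrm{Re}(\dot\chi^2)\,|y|^2}{4\rho}-|B(\dot q,\dot q)| .$$

The number $\dot\chi$ is an eigenvalue of $\mathrm{ad}_X$, so the middle term on the right is non-negative. Since $u$ is proper and its Hessian is positive definite, there is a smooth convex $\psi$ with $\psi'\ge1$ such that

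$$|B(\xi,\xi)|\le(\psi'(u)-1)\,\mathrm{Hess}^{(0)}u(\xi,\xi)$$

for every tangent vector $\xi$ of $Q$. The function $f=\rho+\psi(u(q))$ is proper and bounded below, and

$$\ddot f\ge|\dot y|^2/\rho^3+\mathrm{Hess}^{(0)}u(\dot q,\dot q)>0\qquad\text{if }X\ne0 .$$

Translate a minimum point to $e$ and subtract the minimum value. Every point lies on a geodesic through $e$, so strict convexity excludes any other critical point. □

The obstruction comes from the three-dimensional groups $S_\lambda=\mathbb C\rtimes\mathbb R$, in which $x\in\mathbb R$ acts as multiplication by $e^{\lambda x}$. By Lemma 3.2, their geodesics in the coordinates $(x,y)$ are the solutions of

$$\ddot x=0,\qquad \ddot y=\tfrac14\lambda^2\dot x^2\,y. \tag{7}$$

The next proof adapts the classical principle that a convex function attains its maximum at an extreme point.

**LEMMA 3.4.** *If $\mathrm{Re}(\lambda^2)<0$, then every upper semicontinuous convex function $f$ on $S_\lambda$ is bounded above on the plane $x=0$.*

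*Proof.* Choose $\nu>0$ with $\nu^2+\frac14\mathrm{Re}(\lambda^2)<0$, and put $L=\pi/(2\nu)$. For $a>0$ consider the compact spindle

$$D_a=\{(x,y):|x|\le L,\ |y|\le a\cos\nu x\}.$$

We claim that through each point $(x_0,y_0)\in D_a$, other than the tips $(\pm L,0)$, there is a geodesic with $\dot x=1$ that stays in $D_a$ for small $|t|$. This is clear at interior points. At the remaining points $|y_0|=a\cos\nu x_0>0$. Take $\dot y(0)=-\nu\tan(\nu x_0)\,y_0$ and set

$$b(t)=|y(t)|-a\cos\nu(x_0+t).$$

Then $b(0)=\dot b(0)=0$. Since $\dot y(0)$ is a real multiple of $y_0$, Eq. (7) gives

$$\ddot b(0)=\big(\tfrac14\mathrm{Re}(\lambda^2)+\nu^2\big)|y_0|<0,$$

which proves the claim.

For $\varepsilon>0$ the function $f+\varepsilon x^2$ is strictly convex along these geodesics. Its maximum over $D_a$ is therefore attained at a tip. Letting $\varepsilon\to0$ gives $f\le\max\{f(L,0),f(-L,0)\}$ on $D_a$. This bound is independent of $a$, and the spindles cover the plane $x=0$. □

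**THEOREM 3.5.** *Every connected Lie group $G$ has a smallest closed normal subgroup $K$ such that $G/K$ is sectorial. Every continuous convex function on $G$ is constant on the cosets of $K$.*

*Proof.* Let $\mathcal C$ be the cone of continuous convex functions on $G$. It is invariant under left and right translations and under inversion, since these maps preserve geodesics. Define

$$K=\{k\in G: f(k)=f(e)\text{ for all }f\in\mathcal C\}.$$

By invariance, $k\in K$ if and only if $f(\sigma k\tau)=f(\sigma\tau)$ for all $f\in\mathcal C$ and $\sigma,\tau\in G$. Thus $K$ is a closed normal subgroup. The functions in $\mathcal C$ descend to $G/K$, where they are convex because geodesics lift. If $G/K'$ is sectorial, pulling back the cost of Proposition 3.3 shows that $K\subset K'$.

It remains to show that $G/K$ is sectorial. Passing to this quotient, we assume that $K=\{e\}$ and $G\ne\{e\}$.

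*Step 1: a convex function that grows along every ray.* Suppose that $\sigma=\exp X\ne e$, and choose $f\in\mathcal C$ with $f(e)=0\neq f(\sigma)$. Since $f(\sigma)+f(\sigma^{-1})\ge0$, one of these two values is positive. Composing with inversion if necessary and taking the positive part, we obtain a non-negative member of $\mathcal C$ that vanishes at $e$ and is positive at $\sigma$.

Choose $r>0$ such that $\exp X\ne e$ for $|X|=r$. By compactness, a finite positive combination $F$ of such functions satisfies $F(\exp X)\ge1$ on this sphere. Convexity then gives

$$F(\exp X)\ge|X|/r\qquad\text{for }|X|\ge r. \tag{8}$$

*Step 2: $G$ is exponential.* By (8), every fibre of $\exp$ is bounded. Considering integer multiples shows that $\exp X=e$ only for $X=0$. Thus $G$ contains no circle subgroup. By Weyl's theorem, $\mathfrak g$ contains no non-zero compact semisimple subalgebra.

Suppose that some $\mathrm{ad}_X$ has a non-zero purely imaginary eigenvalue, which we scale to $2\pi i$. There is then a real plane $V\subset\mathfrak g$ with $[X,V]=V$ on which $\mathrm{Ad}_{\exp X}$ is the identity. Let $J$ be the identity component of the centralizer of $\exp X$. Its Lie algebra $\mathfrak j$ contains $X$ and $V$.

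The orbit $\mathrm{Ad}_JX$ lies in one fibre of $\exp$, so it is bounded. Its span $\mathfrak w$ is an ideal of $\mathfrak j$ on which $\mathrm{Ad}_J$ acts as a bounded group. Hence $\mathfrak w$ has an invariant inner product and is a compact Lie algebra. It contains $X$ and $V=[X,V]$, so $[\mathfrak w,\mathfrak w]$ is a non-zero compact semisimple subalgebra. This is a contradiction.

By (F1), the universal cover of $G$ is exponential. The covering has trivial kernel, since $\exp X=e$ in $G$ only for $X=0$. Thus $G$ is exponential, and (8) shows that $F$ is proper.

*Step 3: the eigenvalues lie in the sector.* Suppose that $\mathrm{ad}_X$ has an eigenvalue $\lambda$ with $\mathrm{Re}(\lambda^2)<0$. By (F3) there are ideals $\mathfrak m\subset\mathfrak n$ of $\mathfrak g$ such that $\mathfrak n/\mathfrak m\cong\mathbb C$ is abelian and $\mathrm{ad}_X$ acts on it as multiplication by $\lambda$. In particular $X\notin\mathfrak n$. Let $H$ and $M$ be the connected subgroups with Lie algebras $\mathbb RX+\mathfrak n$ and $\mathfrak m$. By (F1) and (F2), $H$ is closed and exponential, and $H/M\cong S_\lambda$ is exponential.

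Let $\pi:H\to S_\lambda$ be the projection, and define

$$\bar F(q)=\min\{F(h):h\in H,\ \pi(h)=q\}.$$

The sets $\{\bar F<c\}$ are open and the sets $\{\bar F\le c\}$ are compact, being the images of the corresponding sets for $F|_H$.

The function $\bar F$ is also convex. Given $q_0,q_1$, choose minimizing lifts and join them by a geodesic in $H$. Its projection is the unique geodesic $q_t$ from $q_0$ to $q_1$, so $\bar F(q_t)\le(1-t)\bar F(q_0)+t\bar F(q_1)$.

Lemma 3.4 now places the closed non-compact plane $x=0$ inside a compact sublevel set of $\bar F$. This contradiction completes the proof. □

**THEOREM 3.6.** *For a connected Lie group $G$ the following are equivalent.*

*(i) Some smooth cost has a globally convergent $(0)$ Newton iteration.*

*(ii) Some smooth cost has a local minimum and an everywhere non-degenerate $(0)$ Hessian.*

*(iii) There is a continuous strictly convex function on $G$.*

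*(iv) $G$ is sectorial.*

*Proof.* By definition, (i) implies (ii). Under (ii), the Hessian is symmetric and has constant signature. It is positive definite at the local minimum, and hence everywhere, which gives (iii).

Assume (iii), and let $K$ be as in Theorem 3.5. The strictly convex function is constant on $K$, so $K$ is discrete. Since $G$ is connected and $G/K$ is simply connected, $K$ is trivial. This gives (iv). Finally, (iv) implies (i) by Proposition 3.3 and Lemma 2.4. □

## 4. The Newton iteration with torsion

In this section it is shown that the necessary condition of Proposition 2.2 is sufficient for the $(-)$ and $(+)$ connections. The obstruction of Section 3 does not apply, because a non-symmetric Hessian can remain invertible while its symmetric part changes signature.

The parallel vector fields of the $(-)$ and $(+)$ connections are the left and right invariant fields respectively. Inversion $\iota(\sigma)=\sigma^{-1}$ exchanges them, so

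$$N^{(+)}_{f\circ\iota}=\iota\circ N^{(-)}_f\circ\iota .$$

It therefore suffices to treat the $(-)$ connection, which is used throughout this section. Regard the differential as a map $p_f:G\to\mathfrak g^*$, with $p_f(\sigma)(Y)=Yf(\sigma)$. By (1), the Hessian is the derivative of $p_f$. The Newton vector is the velocity for which $\dot p_f=-p_f$.

Let $G=M\rtimes H$ with $M$ normal, and write $\sigma=mh$. Describe a tangent vector at $\sigma$ by the pair $(\eta,\xi)\in\mathfrak m\times\mathfrak h$ for which it is the velocity of $m\exp(t\eta)\,h\exp(t\xi)$.

**LEMMA 4.1.** *Let $u$ on $M$ and $v$ on $H$ have everywhere non-degenerate Hessians. Then so does $F(mh)=u(m)+v(h)$. Its Newton vector $(\eta,\xi)$ is determined by*

$$\xi=Z_v,\qquad \mathrm{Hess}\,u(\eta,Y)+du([\mathrm{Ad}_h\xi,Y])=-du(Y)\quad\text{for all }Y\in\mathfrak m. \tag{9}$$

*If $Z_u^+$ denotes the $(+)$ Newton vector of $u$, then*

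$$\delta_F=\delta_u+\delta_v-du([\mathrm{Ad}_hZ_v,Z_u^+]). \tag{10}$$

*Proof.* One has $p_F|_{\mathfrak h}=p_v(h)$ and $p_F|_{\mathfrak m}=p_u(m)\circ\mathrm{Ad}_h$. The derivative of the first component in the direction $(\eta,\xi)$ is $\mathrm{Hess}\,v(\xi,\cdot)$. The derivative of the second, evaluated on $\mathrm{Ad}_h^{-1}Y$, is

$$\mathrm{Hess}\,u(\eta,Y)+du([\mathrm{Ad}_h\xi,Y]).$$

The derivative of $p_F$ is thus block triangular with invertible diagonal blocks. This proves non-degeneracy and (9).

By (1), $\mathrm{Hess}\,u(\cdot,Z_u^+)=-du$. Hence

$$du(Z_u^+)=-\mathrm{Hess}\,u(Z_u,Z_u^+)=du(Z_u)=-\delta_u .$$

Setting $Y=Z_u^+$ in (9) gives $-du(\eta)=\delta_u-du([\mathrm{Ad}_hZ_v,Z_u^+])$. Adding $-dv(\xi)=\delta_v$ gives (10). □

Now let $G$ be simply connected and solvable. Choose a basis $E_1,\dots,E_n$ such that each $\mathfrak g_j=\mathrm{span}(E_1,\dots,E_j)$ is a subalgebra containing $\mathfrak g_{j-1}$ as an ideal. The canonical coordinates of the second kind,

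$$\sigma=\exp(t_1E_1)\cdots\exp(t_nE_n),$$

are then global (Varadarajan, 1984, §3.18).

**THEOREM 4.2.** *On a simply connected solvable group with these coordinates, the $(-)$ Newton iteration for $f=\frac12(t_1^2+\dots+t_n^2)$ is defined everywhere. It reaches the minimum $e$ in at most $n$ steps from every starting point.*

*Proof.* The case $n=1$ is clear. In general $G=M\rtimes\exp(\mathbb RE_n)$ with $M=\{t_n=0\}$, and $f=u+\frac12t_n^2$, where $u$ is the corresponding cost on $M$. By induction and Lemma 4.1, the Hessian is non-degenerate everywhere and $\xi=-t_nE_n$. Since $t_n:G\to\mathbb R$ is a homomorphism, $t_n(N_f(\sigma))=0$. Thus one step leads into $M$.

On $M$ one has $h=e$ and $\xi=0$, so (9) gives $\eta=Z_u$. The iteration therefore continues as that of $u$, which terminates in at most $n-1$ steps. □

To reach all contractible groups, one more building block is needed.

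**LEMMA 4.3.** *The universal cover $\widetilde{SL}_2$ of $SL(2,\mathbb R)$ carries a regular cost for the $(-)$ connection.*

*Proof.* Identify $SL(2,\mathbb R)$ with $SU(1,1)$, and write

$$\sigma=\begin{pmatrix}z&\zeta\\ \bar\zeta&\bar z\end{pmatrix},\quad |z|^2-|\zeta|^2=1,\qquad Y=\begin{pmatrix}ia&b\\ \bar b&-ia\end{pmatrix},\quad a\in\mathbb R,\ b\in\mathbb C .$$

The universal cover has global coordinates $(\theta,\zeta)\in\mathbb R\times\mathbb C$, where $z=(1+r)^{1/2}e^{i\theta}$ and $r=|\zeta|^2$. Take $f=\frac12(\theta^2+r)$. This function is proper, and its only critical point is a non-degenerate minimum at $e$.

Along the left invariant field $Y$ one has $\dot z=iaz+\zeta\bar b$ and $\dot\zeta=zb-ia\zeta$. Hence $\dot\theta=a+\mathrm{Im}(\zeta\bar b/z)$ and $\dot r=2\,\mathrm{Re}(\bar\zeta zb)$, so that

$$Yf=\theta a+\mathrm{Re}(qb),\qquad q=\bar\zeta z\Big(1+\frac{i\theta}{1+r}\Big).$$

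Thus $p_f$ is the map $(\theta,\zeta)\mapsto(\theta,q)$. Put

$$P(r,\theta)=|q|^2=r(1+r)+\frac{\theta^2r}{1+r},\qquad P_r=1+2r+\frac{\theta^2}{(1+r)^2}>0 .$$

For fixed $\theta$, the number $q$ is $\bar\zeta$ times a smooth non-vanishing function of $r$. The map $\zeta\mapsto q$ therefore has invertible derivative at $\zeta=0$. It also has invertible derivative elsewhere, as one sees in polar coordinates from $P_r>0$. Hence the Hessian is non-degenerate everywhere.

The Newton equation reads $\dot\theta=-\theta$, $\dot q=-q$. It implies $P_r\dot r-\theta P_\theta=-2P$, that is, $P_r\dot r=-2r(1+r)$. Consequently

$$\delta_f=\theta^2+\frac{r(1+r)}{P_r}>0$$

away from $e$, and $f$ is regular by observation (b). □

Unlike the iteration of Theorem 4.2, the iteration obtained from Lemma 4.3 is not known to terminate, so a different argument is needed for semidirect products. The difficulty is the last term in (10), which has no sign. It will be controlled by shortening the Newton step in $H$ by a different amount on each level set.

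**PROPOSITION 4.4.** *If $M$ and $H$ carry regular costs for the $(-)$ connection, then so does every semidirect product $G=M\rtimes H$.*

*Proof.* By Lemma 2.4 there are regular costs $u$ on $M$ and $w$ on $H$ with everywhere non-degenerate Hessians, and with positive decrements away from the identity. By (3) and compactness, there is a positive non-decreasing function $C(R)$ such that

$$|du([\mathrm{Ad}_h\xi,Z_u^+])|\le C(R)\,|\xi|\,\delta_u,\qquad |Z_w|\le C(R)\,\delta_w^{1/2} \tag{11}$$

whenever $u(m)\le R$, $w(h)\le R$ and $\xi\in\mathfrak h$.

Choose $R_0\in(0,1]$ such that $C(1)|Z_w|\le\frac12$ on $\{w\le R_0\}$. Choose a smooth non-decreasing $c:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,R_0/2]$ and satisfies $c(R)\ge C(R)^4$ for $R\ge R_0$. For $R\in\mathbb R$ put

$$v_R=w\,e^{c(R)(w-R)},\qquad F_R(mh)=u(m)+v_R(h).$$

Fix $R>0$. The function $\varphi(r)=re^{c(R)(r-R)}$ satisfies $\varphi'>0$ and $\varphi''/\varphi'\ge c(R)$ for $r\ge0$. By (5), $v_R$ has non-degenerate Hessian, has positive decrement away from $e$, and satisfies

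$$|Z_{v_R}|\le\frac{|Z_w|}{1+c(R)\,\delta_w}.$$

It follows that $C(R)|Z_{v_R}|\le\frac12$ on $\{w\le R\}$. For $R\le R_0$ this is the choice of $R_0$. For $R\ge R_0$ it follows from (11) and the inequality $\delta^{1/2}/(1+c\delta)\le1/(2\sqrt c)$. By Lemma 4.1, $\mathrm{Hess}F_R$ is non-degenerate, and

$$\delta_{F_R}\ge\tfrac12\delta_u+\delta_{v_R}>0\qquad\text{on }\{u\le R,\ w\le R\}\setminus\{e\}. \tag{12}$$

We now show that the hypersurfaces $\{F_R=R\}$ are the level sets of a single function. Put $\Phi(\sigma,R)=F_R(\sigma)-R$, and fix $\sigma$. Then $\Phi>0$ for $R<w$, while $\Phi\ge0$ at $R=w$ and $\Phi\le0$ at $R=u+w$. For $R\ge w$,

$$\partial_R\Phi=v_R\,\big(c'(R)(w-R)-c(R)\big)-1\le-1 .$$

Thus $\Phi(\sigma,\cdot)$ has a unique zero $R=f(\sigma)$, and $f$ is smooth by the implicit function theorem. Moreover $\max(u,w)\le f\le u+w$, so $f$ is proper and vanishes only at $e$. Near $e$ one has $c(f)=0$ and $f=u+w$, so $e$ is a non-degenerate minimum.

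Let $\sigma\ne e$ and $R=f(\sigma)$. Then (12) applies at $\sigma$, and $df=dF_R/|\partial_R\Phi|\neq0$ there. The hypersurfaces $\{f=R\}$ and $\{F_R=R\}$ coincide. By observation (b) for $F_R$, followed by observation (a), the Hessian of $f$ is non-degenerate on $\ker df$. □

**THEOREM 4.5.** *A connected Lie group carries a smooth cost with a globally convergent $(-)$ Newton iteration if and only if it is contractible. The same holds for the $(+)$ iteration.*

*Proof.* Necessity is Proposition 2.2. Conversely, let $G$ be contractible. By the Levi decomposition, $G$ is the semidirect product of a simply connected solvable group with a product of simply connected simple groups, and each factor is contractible.

A simply connected simple group with Cartan decomposition $\mathfrak k+\mathfrak p$ has the homotopy type of a compact group with Lie algebra $[\mathfrak k,\mathfrak k]$. It is contractible only when $\mathfrak k$ is abelian, which occurs only for $\widetilde{SL}_2$ (cf. Helgason, 1978, Chapters VI and X).

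Thus $G$ is obtained from copies of $\mathbb R$ and $\widetilde{SL}_2$ by repeated semidirect products. The cost $t^2/2$ is regular on $\mathbb R$. Lemma 4.3 and Proposition 4.4 give a regular cost on $G$, and Lemma 2.4 completes the proof. □

**REMARK 4.6.** The last condition in Definition 2.3 says, for the $(-)$ connection, that the left invariant Gauss map $p_f/|p_f|$ of each level hypersurface is a local diffeomorphism. These hypersurfaces are spheres, by the Morse lemma and the absence of other critical points. Hence the complement of a point in a contractible Lie group of dimension at least three is foliated by embedded spheres whose left invariant Gauss maps are diffeomorphisms. In dimension three, spheres with this property arise in the study of constant mean curvature surfaces (Meeks et al., 2016). □

## 5. Some examples

The first family of examples exhibits the threshold for the $(0)$ connection and the effect of torsion. The second consists of matrix groups that occur in applications.

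### 5.1. SPIRAL SIMILARITIES OF THE PLANE

On $S_\lambda$ consider the cost $x^2+|y|^2$. By (7), its second derivative along a geodesic is

$$\big(2+\tfrac12\mathrm{Re}(\lambda^2)|y|^2\big)\dot x^2+2|\dot y|^2 .$$

It is strictly convex when $|\mathrm{Im}\,\lambda|\le|\mathrm{Re}\,\lambda|$, including the boundary case $\lambda=1+i$. Otherwise its $(0)$ Hessian is singular on a cylinder, and Theorem 3.6 shows that no other cost with a local minimum avoids a singularity. For example, any two points of $S_{1+2i}$ are joined by a unique geodesic, yet every continuous convex function on this group depends on $x$ alone.

In contrast, take $f=\frac12(x^2+|v|^2)$, where $v=e^{\lambda x/2}y$, and use the $(-)$ connection. Eq. (9) gives $\xi=-x$ and $\eta=-(1-\bar\lambda x)v$. Integrating the geodesic equation $\ddot v=\lambda\dot x\dot v$ yields

$$N_f(x,v)=\Big(0,\ \Big[1-(1-\bar\lambda x)\,\frac{1-e^{-\lambda x}}{\lambda x}\Big]v\Big),$$

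where the quotient is read as $1$ when $\lambda x=0$. The iteration terminates in at most two steps for every $\lambda$. This includes $S_i$, the universal cover of $SE(2)$.

### 5.2. RIGID MOTIONS AND LINEAR GROUPS

Sectorial groups are solvable and have no non-trivial compact subgroups. The subgroup $K$ of Theorem 3.5 therefore contains every compact subgroup and every connected semisimple subgroup.

For $n\ge2$ it follows that continuous convex functions on $SE(n)$ and $SL(n,\mathbb R)$ are constant, and that those on $GL^+(n,\mathbb R)$ are the convex functions of $\log\det$. None of these groups is contractible, so none of the three iterations can be globally convergent on them.

The group $\widetilde{SL}_2$ behaves differently. All its continuous convex functions are constant, but it carries a proper cost for which the $(-)$ iteration converges from every point, decreasing the cost at each step until the minimum is reached.

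## 6. Conclusions

The three Cartan–Schouten Newton methods all converge quadratically near a non-degenerate minimum, but they differ globally. A cost with a globally convergent iteration exists for the torsion free method exactly on sectorial groups, and for the methods with torsion exactly on contractible groups. No complete connection allows a larger class than the latter. This gives a precise sense in which torsion helps in minimization, as Mahony and Manton suggested it might for suitable problems. The negative results apply to every smooth cost, while the positive results construct particular costs. Convergence to saddle points, and convergence from almost every starting point, are not addressed.
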